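\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\CRPS{{\rm CRPS}}
\def\Ent{{\rm Ent}}
\def\Var{{\rm Var}}
\def\E{{\mathbb E}}
\def\M{{\cal M}}

\title{Online Aggregation of Probability Forecasts at All Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper studies prediction with expert advice when $N$ experts issue
distribution functions on an interval $[a,b]$. V'yugin and Trunov proved that
the Continuous Ranked Probability Score ($\CRPS$) is mixable, which gives the
regret bound $\frac{b-a}{2}\ln N$. We prove a stronger mixability inequality,
in which the weights of the experts depend on the threshold. The resulting
algorithm satisfies the same bound against the best expert chosen separately at
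each threshold. Its forecasts also have regret at most
$\frac12(\ln N+D(\mu\|\pi))$ for all threshold-weighted versions of $\CRPS$ at
once, where $\mu$ is the weighting measure, $\pi$ is a prior and $D$ is the
relative entropy. We prove matching lower bounds. For any family of at most $N$
weighting measures, the minimax regret is within $0.85$ of $\frac12(\ln N+C)$,
where $C$ is the Shannon capacity of the family. It equals this value if such a
family is stochastically ordered. For $K$ individual thresholds and any $N\ge2$,
the minimax regret is exactly $\frac12\ln(NK)$.
\end{abstract}

\section{Introduction}

A probabilistic forecast of temperature, river level or electrical load usually
has many users. Each of them is concerned with a different range of values of
the outcome, and the forecasting method that is best in one range may be poor
in another.

Let $F$ be a distribution function on $[a,b]$, let $y$ be the outcome, and let
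$H$ be the Heaviside function, equal to $1$ on $[0,\infty)$ and to $0$
elsewhere. The square loss at a threshold $u$ and its average with respect to a
probability measure $\mu$ on $[a,b)$ are
$$
\lambda_u(F,y)=(F(u)-H(u-y))^2,\qquad
\CRPS_\mu(F,y)=\int\lambda_u(F,y)\,\mu(du)
$$
(\citealp{MW76,GR11}). We call $\mu$ a \emph{weighting}. The ordinary score
$\CRPS(F,y)=\int_a^b\lambda_u(F,y)\,du$ is $b-a$ times the score with the
uniform weighting.

We work in the framework of prediction with expert advice (PEA), where a learner
combines online the forecasts of $N$ experts (\citealp{V98,CBL06}).
The main theorem of \citet{VT21} states that $\CRPS$ is
$\frac{2}{b-a}$-mixable (see also \citealp{DK19}). Hence the aggregating
algorithm (AA) turns the experts' forecasts $F_{i,t}$ into forecasts $F_t$ with
\begin{equation}\label{old}
\sum_{t=1}^T\CRPS(F_t,y_t)\le
\min_i\int_a^b\sum_{t=1}^T\lambda_u(F_{i,t},y_t)\,du+\frac{b-a}{2}\ln N .
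\end{equation}
Here one expert serves as the benchmark at all thresholds, and one weighting is
used to judge the learner.

We remove both restrictions. In Section~\ref{sec-upper} we strengthen the
mixability inequality and obtain an explicit algorithm. Its parameter is a prior
probability measure $\pi$ on $[a,b)$, and it guarantees
\begin{equation}\label{new}
\sum_{t=1}^T\CRPS_\mu(F_t,y_t)\le
\int\min_i\sum_{t=1}^T\lambda_u(F_{i,t},y_t)\,\mu(du)
+\frac{\ln N+D(\mu\|\pi)}{2}
\end{equation}
for all $T$ and all $\mu$ simultaneously. For uniform $\mu=\pi$ this is
(\ref{old}) with the minimum moved inside the integral and with the same
regret term. The right-hand side can thereby decrease by an amount linear in $T$.

The second contribution, in Section~\ref{sec-lower}, is a converse to
(\ref{new}). For any strategy of the learner and any $K\le N$ weightings, there
is a prior for which the regret term in (\ref{new}) exceeds the worst-case
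regret of that strategy by less than $0.85$ for each of these weightings.
For stochastically ordered weightings there is no excess at all, and $K$ may be
arbitrary if their supports overlap little. A learner allowed to issue
non-monotone functions could run AA separately at each threshold and have regret
$\frac12\ln N$ for every $\mu$. So these results determine the cost of requiring
the forecast to be a distribution function.

Several papers continue the study of $\CRPS$ in PEA. \citet{KVB21} extend
mixability to general integral losses. Their substitution rule does not depend
on the weighting, but the weighting is needed to update the weights, and the
benchmark is a single expert. \citet{Ada26} use the mixability of $\CRPS$ to
combine weather forecasts. \citet{BZ23} let the weights depend on the quantile
level; their fast rates require stochastic assumptions.

The work closest to ours is that of \citet{CV09}; see also \citet{CKZV10}. By
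defensive forecasting they obtain regret $\frac1\eta\ln(NK)$ for $K$ proper
$\eta$-mixable losses at once. They treat binary outcomes and note that the
method extends further. Our potential function is theirs, and for a finitely
supported prior their method already gives the existence of a strategy
satisfying (\ref{new}). What we add to the upper bound is a formula for the
forecast, valid for every prior. They also ask whether the dependence on $K$ is
optimal. For the losses $\lambda_u$, whose outcomes are not binary, we show that
it is exactly optimal. \citet{LLR26} use exponential weights over a continuum of
losses, with a relative entropy term, to handle all mixable proper losses for
binary outcomes. In their problem the regret necessarily grows as $T^{1/3}$.

Section~\ref{sec-ex} contains examples, including a comparison with the
algorithm of \citet{VT21}.

\section{Preliminaries}

This section fixes the notation and collects the known facts used below.

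\subsection{Online learning}

A distribution function is a non-decreasing right-continuous function
$F:[a,b]\to[0,1]$ with $F(b)=1$. An atom at $a$ is allowed. Since the loss at
$b$ is always zero, thresholds range over $[a,b)$. The game is as follows.

\smallskip
{\bf Protocol 1}
{\small
\medskip\hrule\hrule\medskip
\noindent{\bf FOR} $t=1,2,\dots$
\begin{enumerate}
\item The experts announce distribution functions $F_{1,t},\dots,F_{N,t}$.
\item The learner announces a distribution function $F_t$.
\item Nature announces $y_t\in[a,b]$.
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

The regret to expert $i$ at the threshold $u$ is
$$
R_{i,T}(u)=\sum_{t=1}^T\bigl(\lambda_u(F_t,y_t)-\lambda_u(F_{i,t},y_t)\bigr).
$$
For a weighting $\mu$, the ordinary regret and the threshold-wise regret are
$$
R_T(\mu)=\max_i\int R_{i,T}\,d\mu,\qquad
R^*_T(\mu)=\int\max_iR_{i,T}\,d\mu .
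$$
Clearly $R_T(\mu)\le R_T^*(\mu)$. We prove upper bounds for $R^*_T$ and lower
bounds for $R_T$, so all results hold for both notions.

\subsection{Square loss function}

For all $f,g\in[0,1]$,
\begin{equation}\label{hoef}
(1-f)\,e^{2f^2-2g^2}+f\,e^{2(1-f)^2-2(1-g)^2}\le1
\end{equation}
(\citealp{CKZV10}). Indeed, let $\xi$ be a Bernoulli variable with mean $f$.
The left-hand side equals $e^{-2(g-f)^2}\,\E e^{4(g-f)(\xi-f)}$, which is at
most $1$ by Hoeffding's lemma.

\subsection{Isotonic regression}

We need a right-continuous version of the classical least squares projection
onto monotone functions (\citealp{BBBB72}).

\begin{lemma}\label{lem-iso}
Let $\nu$ be a finite measure on $[a,b)$ and let $\varphi:[a,b)\to[m,M]$ be
right-continuous. The minimum of $\int(\varphi-g)^2d\nu$ over bounded
non-decreasing functions $g$ is attained at a right-continuous function
$r:[a,b)\to[m,M]$. For any such minimizer $r$ and any bounded non-decreasing $g$,
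\begin{equation}\label{vi}
\int(g-r)(\varphi-r)\,d\nu\le0 .
\end{equation}
\end{lemma}
We call $r$ an isotonic regression of $\varphi$ with respect to $\nu$. The proof
is in Appendix~\ref{app-iso}.

\subsection{Entropy and capacity}

We write $\Ent$ for the Shannon entropy and $I(\cdot\,;\cdot)$ for the mutual
information. The relative entropy is
$D(\mu\|\pi)=\int\ln\frac{d\mu}{d\pi}\,d\mu$ if $\mu\ll\pi$, and $+\infty$
otherwise. For every bounded measurable $g$, the Donsker--Varadhan inequality
states that
\begin{equation}\label{dv}
\int g\,d\mu\le D(\mu\|\pi)+\ln\int e^g\,d\pi .
\end{equation}

Given weightings $\mu_1,\dots,\mu_K$ and a probability vector $\alpha$, put
$$
\pi_\alpha=\sum_k\alpha_k\mu_k,\qquad
I(\alpha)=\sum_k\alpha_kD(\mu_k\|\pi_\alpha)=\min_\pi\sum_k\alpha_kD(\mu_k\|\pi).
$$
If an index $\kappa$ has law $\alpha$ and, given $\kappa$, a threshold $U$ has
law $\mu_\kappa$, then $I(\alpha)=I(\kappa;U)$. The capacity of a non-empty
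family $\M$ of weightings is
$$
C(\M)=\inf_\pi\sup_{\mu\in\M}D(\mu\|\pi).
$$
By the theorem of \citet{Kem74}, $C(\M)$ is the supremum of $I(\alpha)$ over all
finite lists of members of $\M$ and all $\alpha$. In particular, it is the
supremum of the capacities of the finite subfamilies of $\M$.

\section{Aggregation of probability forecasts at all thresholds}\label{sec-upper}

We begin with the mixability inequality.

\begin{theorem}\label{th-mix}
Let $\pi$ be a probability measure on $[a,b)$ and let $F_1,\dots,F_N$ be
distribution functions. Let $w_1,\dots,w_N$ be bounded non-negative
right-continuous functions on $[a,b)$ whose sum is everywhere positive. Put
$$
A_0(u)=\sum_{i=1}^Nw_i(u)e^{-2F_i(u)^2},\qquad
A_1(u)=\sum_{i=1}^Nw_i(u)e^{-2(1-F_i(u))^2}.
$$
Let $r:[a,b)\to[e^{-2},e^2]$ be an isotonic regression of $A_1/A_0$ with respect
to the measure $A_0\,d\pi$. Then
\begin{equation}\label{rule}
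F(u)=\frac12+\frac14\ln r(u)\quad(u<b),\qquad F(b)=1,
\end{equation}
is a distribution function, and for all $y\in[a,b]$
\begin{equation}\label{mix}
\sum_{i=1}^N\int w_i(u)\,e^{2(\lambda_u(F,y)-\lambda_u(F_i,y))}\,\pi(du)
\le\sum_{i=1}^N\int w_i(u)\,\pi(du).
\end{equation}
\end{theorem}
{\it Proof}.
The ratio $A_1/A_0$ is right-continuous. It is a weighted mean of the numbers
$e^{4F_i(u)-2}$, so it lies in $[e^{-2},e^2]$. Thus Lemma~\ref{lem-iso} applies,
and $F$ is a distribution function.\footnote{Truncating $r$ to lie between
$\min_ie^{4F_i-2}$ and $\max_ie^{4F_i-2}$ gives another isotonic regression.
So we can have $F(a)=0$ whenever all $F_i(a)=0$, as in the convention of
\citet{VT21}.}

Fix $y$, and put $\omega(u)=H(u-y)$ and $h=e^{2(1-F)^2}$. Since
$2F^2-2(1-F)^2=\ln r$, we have $e^{2F^2}=hr$. The sum of the integrands on the
left of (\ref{mix}) is therefore
$$
(1-\omega)hrA_0+\omega hA_1
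=\bigl[(1-F)hrA_0+FhA_1\bigr]+\psi\,(A_1-rA_0),
$$
where $\psi=(\omega-F)h$. By (\ref{hoef}), the expression in square brackets is
at most $\sum_iw_i$.

It remains to show that the last term has a non-positive integral. We can write
$\psi(u)=\Psi(r(u),\omega(u))$, where the function $\Psi$ on
$[e^{-2},e^2]\times\{0,1\}$ is Lipschitz in the first argument and increasing in
the second. For small $\tau>0$ the function $x+\tau\Psi(x,\omega)$ is then
non-decreasing in both arguments. Both $r$ and $\omega$ are non-decreasing in
$u$, and hence so is $g=r+\tau\psi$. Now (\ref{vi}) gives
$\int\psi\,(A_1-rA_0)\,d\pi\le0$.
$\Box$

\medskip
Theorem~\ref{th-mix} contains the mixability theorem of \citet{VT21}. Let $\pi$
be uniform and let $w_i\equiv q_i$ be constants with sum $1$. Then $A_1/A_0$ is
already non-decreasing, and (\ref{rule}) with $r=A_1/A_0$ is their substitution
rule. Jensen's inequality turns (\ref{mix}) into
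$$
\sum_{i=1}^Nq_i\,e^{\frac{2}{b-a}(\CRPS(F,y)-\CRPS(F_i,y))}\le1,
$$
which is $\frac2{b-a}$-mixability.

The following strategy for Protocol~1 uses non-constant weights.

\smallskip
{\bf Algorithm 1} (with a prior $\pi$)
{\small
\medskip\hrule\hrule\medskip
\noindent Set $w_{i,1}(u)=1/N$ for all $i$ and $u$.

\medskip
\noindent{\bf FOR} $t=1,2,\dots$
\begin{enumerate}
\item Read the distribution functions $F_{1,t},\dots,F_{N,t}$.
\item Announce $F_t$ given by (\ref{rule}) with $w_i=w_{i,t}$ and $F_i=F_{i,t}$.
\item Read the outcome $y_t$.
\item For all $i$ and $u$ set
\begin{equation}\label{update}
w_{i,t+1}(u)=w_{i,t}(u)\,e^{2(\lambda_u(F_t,y_t)-\lambda_u(F_{i,t},y_t))}.
\end{equation}
\end{enumerate}
\noindent{\bf ENDFOR}
\medskip\hrule\hrule\medskip
}

The weights are not normalized at each threshold. A threshold at which the
learner has done badly thus gains influence in the next regression. If $\pi$ is
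supported on a grid of $d$ points, the pool-adjacent-violators algorithm finds
$r$ in $O(d)$ operations. A step then takes $O(Nd)$ operations, as does a step of
AA on the same grid.

\begin{theorem}\label{th-upper}
For all $T$, Algorithm 1 guarantees
\begin{equation}\label{moment}
\sum_{i=1}^N\int e^{2R_{i,T}(u)}\,\pi(du)\le N .
\end{equation}
Consequently, for all $T$ and all weightings $\mu$,
\begin{equation}\label{upper}
R^*_T(\mu)\le\tfrac12\bigl(\ln N+D(\mu\|\pi)\bigr).
\end{equation}
\end{theorem}
{\it Proof}.
By induction, the weights are positive, bounded and right-continuous. By
(\ref{mix}), the quantity $\sum_i\int w_{i,t}\,d\pi$ does not increase with $t$.
It starts at $1$, and $w_{i,T+1}=\frac1Ne^{2R_{i,T}}$. This proves
(\ref{moment}). To obtain (\ref{upper}), apply (\ref{dv}) with
$g=2\max_iR_{i,T}$.
$\Box$

\medskip
The bound (\ref{upper}) is the same as (\ref{new}). By (\ref{moment}) and
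Markov's inequality, the thresholds at which $\max_iR_{i,T}$ exceeds
$\frac12\ln N+s$ form a set of $\pi$-measure at most $e^{-2s}$.

\subsection{Aggregation with confidence}

\citet{VT21} allow each forecast to come with a confidence level. Here this
level may depend on the threshold, so that an expert can specialize in a part of
the range. At step $t$, let the experts also announce right-continuous functions
$p_{i,t}:[a,b)\to[0,1]$ whose sum is everywhere positive. Write
$d_{i,t}(u)=\lambda_u(F_t,y_t)-\lambda_u(F_{i,t},y_t)$. In Algorithm~1, compute
$F_t$ from the weights $p_{i,t}w_{i,t}$, and replace (\ref{update}) by
$w_{i,t+1}=w_{i,t}e^{2p_{i,t}d_{i,t}}$. Since $e^{px}\le1-p+pe^x$,
Theorem~\ref{th-mix} gives
$$
\sum_i\int w_{i,t+1}\,d\pi\le
\sum_i\int\bigl(1-p_{i,t}+p_{i,t}e^{2d_{i,t}}\bigr)w_{i,t}\,d\pi
\le\sum_i\int w_{i,t}\,d\pi .
$$
Hence Theorem~\ref{th-upper} holds with $R_{i,T}$ replaced by the discounted
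regret $\sum_{t\le T}p_{i,t}d_{i,t}$.

\section{Lower bounds for the regret}\label{sec-lower}

From now on $N\ge2$. For a strategy of the learner in Protocol~1, let
$\rho(\mu)$ be the supremum of $R_T(\mu)$ over all $T$, all forecasts of the
experts and all outcomes. The minimax regret of a family $\M$ of weightings is
$$
V_N(\M)=\inf_{\rm strategies}\ \sup_{\mu\in\M}\rho(\mu).
$$

We call a list $\mu_1,\dots,\mu_K$ of weightings \emph{$N$-ordered} if
\begin{enumerate}
\item[(a)] it is stochastically ordered, that is,
$\mu_k([a,x))\ge\mu_{k+1}([a,x))$ for all $x$ and all $k<K$;
\item[(b)] for each $1\le k\le K-N$ there is a point $\beta_k$ with
$\mu_{k+1}([a,\beta_k))=1$ and $\mu_{k+N}([a,\beta_k))=0$.
\end{enumerate}
Condition (b) is empty if $K\le N$. Weightings carried by disjoint intervals
$[x,x')$ and listed from left to right are $N$-ordered for every $N\ge2$.
A sublist of an $N$-ordered list is $N$-ordered.

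\begin{theorem}\label{th-lower}
Let $\mu_1,\dots,\mu_K$ be weightings. Put $\Delta=0$ if the list is
$N$-ordered, and $\Delta=1+\ln\bigl(1+\frac{K-1}N\bigr)$ otherwise. For every
strategy of the learner there is a prior $\pi$ such that
\begin{equation}\label{lower}
\rho(\mu_k)\ge\tfrac12\bigl(\ln N+D(\mu_k\|\pi)-\Delta\bigr)
\quad\mbox{for all }1\le k\le K .
\end{equation}
\end{theorem}

Thus, on an $N$-ordered list, the guarantees of any strategy are matched or
improved by Algorithm~1 with a suitable prior.

\begin{corollary}\label{cor}
For every non-empty family $\M$ of weightings,
$$
V_N(\M)\le\tfrac12\bigl(\ln N+C(\M)\bigr).
$$
Equality holds if $\M$ is an $N$-ordered list. The two sides differ by at most
$\frac12(1+\ln2)<0.85$ if $|\M|\le N$. For arbitrary $\M$,
$$
\liminf_{N\to\infty}\bigl(V_N(\M)-\tfrac12\ln N\bigr)\ge\tfrac12\bigl(C(\M)-1\bigr).
$$
If any two members of $\M$ are stochastically comparable, then
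$V_N(\M)-\frac12\ln N$ tends to $\frac12C(\M)$.
\end{corollary}
{\it Proof}.
The upper bound follows from Theorem~\ref{th-upper}. For a finite family, take
the maximum over $k$ in (\ref{lower}). For the last two claims, apply this to a
finite subfamily, let $N\to\infty$, and take the supremum over the subfamilies
using Kemperman's theorem.
$\Box$

\medskip
We turn to the proof of Theorem~\ref{th-lower}. Weightings with
$\rho(\mu_k)=\infty$ can be deleted, because deletion does not increase $\Delta$.
By a standard duality argument, given in Appendix~\ref{app-dual}, it suffices to
prove that
\begin{equation}\label{average}
\sum_k\alpha_k\rho(\mu_k)\ge\tfrac12\bigl(\ln N+I(\alpha)-\Delta\bigr)
\end{equation}
for every probability vector $\alpha$. Passing to a sublist again, we assume in
the proof of (\ref{average}) that all $\alpha_k$ are positive.

\subsection{From information to regret}

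The adversary draws a hidden expert $J$ and a hidden threshold $U$. It then
discloses related variables $S_0,S_1,\dots$ slowly, through the bias of a nearly
fair coin. Nearly fair coins are a classical tool for lower bounds in PEA
(\citealp{HKW98}). Relation (\ref{immse}) below is a discrete form of the known
link between mutual information and mean square error (\citealp{Dun70}).

Let $Z_0$ and $S_0,\dots,S_L\in[0,1]$ be random variables with finitely many
values, and put $Z_l=(Z_0,S_0,\dots,S_{l-1})$. On the same probability space, let
$J\in\{1,\dots,N\}$ and $U\in[a,b)$ be random variables and let $W_0,\dots,W_L$
be random vectors. For each $l$ fix a partition of $[a,b)$ into finitely many
intervals $[x,x')$, called the blocks of stage $l$. Let $Q_l$ be the block
containing $U$.

\begin{lemma}\label{lem-info}
Suppose that, for each $l$ and each bounded function $f$ that is non-decreasing
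on every block of stage $l$,
\begin{equation}\label{cond}
\E[f(U)\mid Z_l,W_l,S_l=s]\ \mbox{ is non-increasing in } s,
\end{equation}
where $s$ ranges over the values of positive conditional probability. Then for
every $\delta>0$ there are $T$ and a random sequence of experts' forecasts and
outcomes of length $T$, depending on the above variables only through $Z_{L+1}$,
such that for every strategy of the learner
$$
\E R_{J,T}(U)\ge\frac12\sum_{l=0}^L
\bigl(\Ent(S_l\mid Z_l,W_l)-\Ent(S_l\mid Z_l,J,Q_l)\bigr)-\delta .
$$
\end{lemma}
{\it Proof}.
The game consists of stages $l=0,\dots,L$ of $n$ steps each. Consider stage $l$
and write $S=S_l$. Let $a=x_0<\dots<x_m=b$ be the endpoints of its blocks. For a
small $\epsilon>0$ put $\gamma=\frac12(1-(m-1)\epsilon)$, and for $s\in[0,1]$
define a law $P_s$ by
$$
P_s\{a\}=\gamma+\epsilon s,\qquad P_s\{b\}=\gamma-\epsilon s,\qquad
P_s\{x_j\}=\epsilon\quad(0<j<m).
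$$
On $[a,b)$ its distribution function is $G+\epsilon s$, where
$G=\gamma+j\epsilon$ on $[x_j,x_{j+1})$. The outcomes of the stage are drawn
independently from $P_S$.

For a step $t$ of this stage put $O_t=(Z_l,y_1,\dots,y_{t-1})$. For $u$ in a
block $q$, expert $i$ announces
$$
F_{i,t}(u)=G(u)+\epsilon\,\E[S\mid O_t,J=i,Q_l=q],
$$
where an expectation given a null event is taken to be $0$. With $F_{i,t}(b)=1$
this is a distribution function, because $0\le S\le1$ and $G$ increases by
$\epsilon$ from each block to the next. The learner's forecast is a function of
$O_t$. Write it as $F_t=G+\epsilon f_t$. Then $f_t$ is non-decreasing on every
block.

Given the past and all the hidden variables, $H(U-y_t)$ has mean
$G(U)+\epsilon S$. Hence
$$
\E\bigl[\lambda_U(F_t,y_t)-\lambda_U(F_{J,t},y_t)\bigr]
=\epsilon^2\bigl(\E(f_t(U)-S)^2-v_t(J,Q_l)\bigr),
$$
where $v_t(X)=\E\,\Var(S\mid O_t,X)$. Given $(Z_l,S)$, the past outcomes are
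independent of $(U,W_l)$. So (\ref{cond}) shows that $f_t(U)$ and $S$ have
non-positive covariance given $(O_t,W_l)$. It follows that
$\E(f_t(U)-S)^2\ge v_t(W_l)$. The stage therefore contributes at least
$\epsilon^2\sum_t(v_t(W_l)-v_t(J,Q_l))$ to $\E R_{J,T}(U)$.

Let $X$ be either $W_l$ or $(J,Q_l)$. It remains to prove that
\begin{equation}\label{immse}
\lim_{\epsilon\to0}\lim_{n\to\infty}\epsilon^2\sum_tv_t(X)
=\tfrac12\Ent(S\mid Z_l,X),
\end{equation}
where the sum is over the steps of the stage. Since $P_s$ is affine in $s$, the
law of $y_t$ given $(O_t,X)$ is $P_{\bar s}$ with $\bar s=\E[S\mid O_t,X]$. Thus
$I(S;y_t\mid O_t,X)=\E D(P_S\|P_{\bar s})$. The function
$s\mapsto D(P_s\|P_{\bar s})$ and its derivative vanish at $\bar s$. Its second
derivative is
$\frac{\epsilon^2}{\gamma+\epsilon s}+\frac{\epsilon^2}{\gamma-\epsilon s}$,
which lies between $\frac{2\epsilon^2}{\gamma+\epsilon}$ and
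$\frac{2\epsilon^2}{\gamma-\epsilon}$. By Taylor's formula,
$$
(\gamma-\epsilon)\,I(S;y_t\mid O_t,X)\le\epsilon^2v_t(X)
\le(\gamma+\epsilon)\,I(S;y_t\mid O_t,X).
$$
Given $Z_l$, the outcomes of the earlier stages are independent of $(S,X)$. By
the chain rule, $\sum_tI(S;y_t\mid O_t,X)$ therefore equals $\Ent(S\mid Z_l,X)$
minus the conditional entropy of $S$ at the end of the stage. The latter tends
to $0$ as $n\to\infty$, since $S$ has finitely many values and the frequency of
the outcome $a$ tends to $\gamma+\epsilon S$. Finally,
$\gamma\pm\epsilon\to\frac12$ as $\epsilon\to0$. This proves (\ref{immse}).
$\Box$

\medskip
We apply the lemma in two constructions. In both, $Z_{L+1}$ determines $J$ and
an index $\kappa$ with law $\alpha$, and the law of $U$ given $Z_{L+1}$ is
$\mu_\kappa$. Consequently,
\begin{equation}\label{bayes}
\E R_{J,T}(U)=\E\int R_{J,T}\,d\mu_\kappa\le\sum_k\alpha_k\rho(\mu_k).
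\end{equation}
Both use a finite partition ${\cal P}$ of $[a,b)$ into intervals $[x,x')$. We
denote by $Y$ the cell of ${\cal P}$ containing $U$. Along refinements of
${\cal P}$ with mesh tending to zero, $I(\kappa;Y)\to I(\kappa;U)=I(\alpha)$ by
martingale convergence. In view of (\ref{bayes}), to prove (\ref{average}) it
suffices to check (\ref{cond}) and to show that
\begin{equation}\label{goal}
\sum_{l=0}^L\bigl(\Ent(S_l\mid Z_l,W_l)-\Ent(S_l\mid Z_l,J,Q_l)\bigr)
\ge\ln N+I(\kappa;Y)-\Delta .
\end{equation}
Below, the experts are numbered modulo $N$.

\subsection{Arbitrary weightings}

Draw independent pairs $(\kappa_j,U_j)$, $1\le j\le N$, where $\kappa_j$ has law
$\alpha$ and $U_j$ has law $\mu_{\kappa_j}$ given $\kappa_j$. Independently of
these and of each other, draw $\theta$ uniformly from $\{1,\dots,N\}$ and $z$
uniformly from $\{0,\dots,N-1\}$. Put
$$
\kappa=\kappa_\theta,\quad U=U_\theta,\quad J=\theta+z,\quad
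Z_0=(\kappa_1,\dots,\kappa_N),\quad L=N-1 .
$$

\emph{Stage $0$.} Let $S_0=z/N$, let $W_0$ be constant, and let the blocks be
the cells of ${\cal P}$. Each of $z$ and $J$ is independent of $(Z_0,\theta,U)$.
So (\ref{cond}) holds, and the term $l=0$ of (\ref{goal}) equals
$$
\ln N-\Ent(\theta\mid Z_0,Y)=I(\theta;Y\mid Z_0)=I(\kappa;Y)-I(Z_0;Y).
$$
The last equality holds because $Y$ depends on $(\theta,Z_0)$ only through
$\kappa$. The law of $\kappa$ given $Z_0$ is the empirical distribution
$\hat\alpha$ of $\kappa_1,\dots,\kappa_N$. By data processing and Jensen's
inequality,
$$
I(Z_0;Y)\le I(Z_0;\kappa)=\E\ln\frac{\hat\alpha_\kappa}{\alpha_\kappa}
\le\ln\sum_k\frac{\E\hat\alpha_k^2}{\alpha_k}=\ln\Bigl(1+\frac{K-1}N\Bigr).
$$

\emph{Stages $1\le l\le N-1$.} Use the single block $[a,b)$, and put
$$
S_l=1_{\theta=l},\qquad W_l=(U_1,\dots,U_N,1_{U\ge U_l}).
$$
If $S_l=1$ is possible given $(Z_l,W_l)$, then $U\ge U_l$. In that case
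$f(U)\ge f(U_l)$ for every non-decreasing $f$, with equality when $S_l=1$. This
proves (\ref{cond}). Also $\Ent(S_l\mid Z_l,J,Q_l)=0$, since $z$ and $J$
determine $\theta$.

Let $m$ be the number of indices $j\ge l$ with $U_j\ge U_l$. Given $Z_0$, $z$
and $U_1,\dots,U_N$, the event $\{\theta\ge l,\ U\ge U_l\}$ has probability
$m/N$. On this event $S_l=1$ has conditional probability $1/m$, and outside it
$S_l=0$. Therefore
$$
\Ent(S_l\mid Z_l,W_l)=\frac1N\,\E\,g(m),\qquad g(m)=m\ln m-(m-1)\ln(m-1).
$$
The function $g$ is increasing. The variables $U_l,\dots,U_N$ are independent
and identically distributed. If ties are broken at random, the rank of $U_l$
from the top is uniform on $\{1,\dots,N-l+1\}$, and this rank is at most $m$.
The sum of the values of $g$ telescopes, so $\E\,g(m)\ge\ln(N-l+1)$.

The terms $l\ge1$ of (\ref{goal}) thus add up to at least
$\frac1N\ln N!\ge\ln N-1$. Together with stage $0$, this proves (\ref{goal})
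with $\Delta=1+\ln(1+\frac{K-1}{N})$.

\subsection{Ordered weightings}

Now let the list be $N$-ordered. We choose $\kappa$ by a tournament. Put
$\sigma_k=\alpha_1+\dots+\alpha_k$ and $L=K-1$. Draw independent bits
$S_1,\dots,S_{K-1}$, where $S_k=1$ with probability $\sigma_k/\sigma_{k+1}$.
Let $c_1=1$. In match $k$ the index $c_k$ meets the index $k+1$. The winner
$c_{k+1}$ is $c_k$ if $S_k=1$, and $k+1$ otherwise. Then $\kappa=c_K$ has law
$\alpha$.

Independently draw $z$ uniformly from $\{0,\dots,N-1\}$, and put $S_0=z/N$. Let
$Z_0$ and all $W_k$ be constant. We attach an expert $i_k$ to each index $k$.
For $k\le\min(N,K)$ put $i_k=k+z$. For $1\le k\le K-N$, the index $k+N$ takes
over the expert of the loser of match $k$. By induction on $k$, the indices
\begin{equation}\label{alive}
c_k,\ k+1,\ \dots,\ \min(k+N-1,K)
\end{equation}
have distinct experts, and these experts are determined by $Z_k$. Put
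$J=i_\kappa$ and, given all these variables, draw $U$ from $\mu_\kappa$.

Let the points $\beta_k$ of condition (b) be endpoints of cells of ${\cal P}$,
and put $\beta_k=b$ for $k>K-N$. The blocks of stage $0$ are the cells of
${\cal P}$. The blocks of stage $k\ge1$ are $[a,\beta_k)$ and the cells of
${\cal P}$ contained in $[\beta_k,b)$.

At stage $0$, condition (\ref{cond}) holds because $z$ and $U$ are independent.
Let $k\ge1$. Given $Z_k$ and $S_k$, the law of $U$ is
$$
\sigma_{k+1}\mu_{c_{k+1}}+\sum_{j>k+1}\alpha_j\mu_j .
$$
Changing $S_k$ from $0$ to $1$ replaces $\mu_{k+1}$ by $\mu_{c_k}$ in this
formula. Both measures are carried by the block $[a,\beta_k)$, and $\mu_{c_k}$
is stochastically the smaller. This proves (\ref{cond}).

Next we show that
\begin{equation}\label{same}
\Ent(S_k\mid Z_k,J,Q_k)=\Ent(S_k\mid Z_k,J,Y).
\end{equation}
If $k=0$ or $U\ge\beta_k$, then $Q_k=Y$. If $U<\beta_k$, then by (a) and (b) the
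index $\kappa$ is almost surely in the list (\ref{alive}), so it is determined
by $Z_k$ and $J$. Given $\kappa$, the threshold $U$ is independent of
${\bf S}=(S_0,\dots,S_{K-1})$. Hence its position within $[a,\beta_k)$ gives no
further information about $S_k$, and (\ref{same}) follows.

By (\ref{same}) and the chain rule, the left-hand side of (\ref{goal}) equals
$I({\bf S};J,Y)$. The difference $J-z$ is a function of $S_1,\dots,S_{K-1}$, so
$J$ is uniform and independent of $Y$. Since ${\bf S}$ determines $J$ and
$\kappa$,
$$
I({\bf S};J,Y)=\Ent(J,Y)-\Ent(Y\mid{\bf S})
=\ln N+\Ent(Y)-\Ent(Y\mid\kappa).
$$
This is (\ref{goal}) with $\Delta=0$. Theorem~\ref{th-lower} is proved.
$\Box$

\section{Examples}\label{sec-ex}

\subsection{Comparison with other aggregation rules}

Let two experts always predict the point masses at $a$ and at $b$, and let every
outcome be $(a+b)/2$. The experts have equal $\CRPS$. The algorithm of
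\citet{VT21} therefore keeps equal weights, predicts $F_t=\frac12$ on $[a,b)$,
and loses $(b-a)T/4$ in total. At each threshold, however, one of the experts
has zero loss. By Theorem~\ref{th-upper}, Algorithm~1 with the uniform prior
loses at most $\frac{b-a}2\ln2$ in total.

Another natural rule is to run AA separately at each threshold and to project
the result onto the monotone functions in $L^2(\pi)$. The projection does not
increase $\CRPS_\pi$, so this rule satisfies (\ref{upper}) for $\mu=\pi$. For
other weightings it can have linear regret. Let $\pi$ be uniform on two
thresholds $u_1<u_2$. For $n$ steps, let expert 1 predict $0$ and expert 2
predict $1$ at both thresholds, with $y_t=u_2$. For the next $n$ steps, let them
exchange their predictions, with $y_t=a$. In the second period expert 2 still
leads at $u_2$, so the projected forecast is at most $\frac34$. Expert 1 never
errs at $u_1$, and the regret there is at least $n/16$. For Algorithm~1 it is at
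most $\ln2$. \citet{DGT25} observe a similar failure of projection for the
calibration of quantile forecasts.

\subsection{Some families of weightings}

\emph{Individual thresholds.} Point masses at $u_1<\dots<u_K$ are $N$-ordered.
By Theorems~\ref{th-upper} and~\ref{th-lower}, the learner can guarantee regret
at most $\rho_k$ at $u_k$ for all $k$ if and only if
$$
N\sum_{k=1}^Ke^{-2\rho_k}\le1 .
$$
In particular, the minimax regret is $\frac12\ln(NK)$ for all $N\ge2$ and $K\ge1$.

\emph{Bounded densities.} Let $K$ be a positive integer and let $\M$ consist of
all weightings with density at most $K/(b-a)$. The uniform prior gives
$C(\M)\le\ln K$. The family contains the uniform measures on $K$ disjoint
intervals. Hence $V_N(\M)=\frac12\ln(NK)$. The case $K=1$ shows that the term
$\frac{b-a}2\ln N$ in (\ref{old}) cannot be decreased for any $N$.

\emph{Upper tails.} In the coordinate $s=(b-u)/(b-a)$, let $\M$ consist of the
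uniform measures on $(0,x]$ for $\delta\le x\le1$, where $0<\delta<1$. Put
$c=1+e^{-1}\ln(1/\delta)$. Let $\pi$ have density $1/(c\delta)$ on $(0,\delta]$
and $1/(ces)$ on $(\delta,1]$. Direct integration gives $D(\mu\|\pi)=\ln c$ for
every $\mu\in\M$. The density is non-increasing and constant on $(0,\delta]$, so
$\pi$ is a mixture of members of $\M$, and hence $C(\M)=\ln c$. All these tail
scores are thus controlled together at the extra cost $\frac12\ln c$. By
Corollary~\ref{cor}, this cost is exact in the limit $N\to\infty$.

\emph{All weightings.} The relative entropy in (\ref{upper}) cannot be replaced
by a sublinear function of $T$. We use a bisection argument, as \citet{LLR26} do
for bounded proper losses. Put $c=(a+b)/2$, $B_1=[a,c)$ and $B_2=[c,b)$. At each
step, expert $i\in\{1,2\}$ predicts the point mass at the midpoint $m_i$ of
$B_i$. If $F_t(c)\le\frac12$, let $y_t=m_1$ and replace both intervals by their
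right halves. Otherwise let $y_t=m_2$ and replace both by their left halves.
Expert $i$ has zero loss on the new $B_i$, while the learner loses at least
$\frac14$ throughout one of the new intervals. After $T$ steps,
$R_T(\mu)\ge T/8$ for the uniform measure $\mu$ on $B_1$ or on $B_2$.

\section{Conclusion}

The mixability of $\CRPS$ follows from an inequality in which the weights of the
experts vary with the threshold. This inequality lets the learner compete with
the best expert at each threshold with no increase in the regret bound. It also
gives time-independent bounds for all weightings of finite relative entropy to
the prior at once.

The additional regret for a family of weightings is at most half its capacity.
This is exact for $N$-ordered lists, and exact up to $0.85$ for any family of at
most $N$ weightings. We have not determined the exact value for unordered
families. When such a family is much larger than the number of experts, our
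upper and lower bounds may be far apart.

\appendix
\section{Auxiliary results}

\subsection{Proof of Lemma~\ref{lem-iso}}\label{app-iso}

Truncation to $[m,M]$ does not increase $\int(\varphi-g)^2d\nu$. Helly's
selection theorem and bounded convergence then give a non-decreasing minimizer
$r_0$ with values in $[m,M]$. The bounded non-decreasing functions form a convex
set, so every minimizer satisfies the first-order condition (\ref{vi}).

It remains to find a right-continuous minimizer. Let $r_1(u)$ be the
$\nu$-essential supremum of $r_0$ on $[a,u]$, or $m$ if $\nu([a,u])=0$. Then
$r_1$ is non-decreasing and $r_1\le r_0$. For each rational $c$, the set
$B=\{r_1<c<r_0\}$ is an interval, and $\nu(B\cap[a,u])=0$ for every $u\in B$.
So $\nu(B)=0$. Thus $r_1=r_0$ almost everywhere, and $r_1$ is a minimizer.

Suppose that $\tau=r_1(x+)-r_1(x)>0$ at an atom $x$ of $\nu$. By the definition
of $r_1$, we have $\nu((x,x+\delta))>0$ for all small $\delta>0$. Both
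$r_1+\tau1_{\{x\}}$ and $r_1-\tau1_{(x,x+\delta)}$ are non-decreasing, so
(\ref{vi}) gives
$$
\varphi(x)\le r_1(x),\qquad\int_{(x,x+\delta)}(\varphi-r_1)\,d\nu\ge0 .
$$
For small $\delta$, right-continuity and the first inequality give
$\varphi<\varphi(x)+\tau\le r_1$ on $(x,x+\delta)$. This contradicts the second
inequality. Hence $r(u)=r_1(u+)$ differs from $r_1$ only on a countable set
containing no atoms, and $r$ is the required minimizer.
$\Box$

\subsection{Derivation of (\ref{lower}) from (\ref{average})}\label{app-dual}

This is the usual optimality condition for channel capacity. Write
$\rho_k=\rho(\mu_k)<\infty$. Let $\alpha$ maximize the continuous function
$I(\alpha)-2\sum_j\alpha_j\rho_j$ on the simplex, and let $v$ be the maximum. By
(\ref{average}), $v\le\Delta-\ln N$. Fix $k$ and $0<\tau<1$, and let $\alpha'$ be
the mixture of $\alpha$ and the point mass at $k$ with coefficients $1-\tau$ and
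$\tau$. Since $\sum_j\alpha_jD(\mu_j\|\pi_{\alpha'})\ge I(\alpha)$,
$$
v\ge I(\alpha')-2\sum_j\alpha'_j\rho_j
\ge(1-\tau)v+\tau\bigl(D(\mu_k\|\pi_{\alpha'})-2\rho_k\bigr).
$$
Hence $D(\mu_k\|\pi_{\alpha'})-2\rho_k\le v$. Let $\tau\to0$. The lower
semicontinuity of relative entropy gives (\ref{lower}) with $\pi=\pi_\alpha$.
$\Box$

\end{document}
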